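# Tradeoff Functions Are Optimal for Deterministic On-line Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

*Can a search engine guarantee more than it does by scoring each advertiser separately and picking the highest score? We show that a deterministic one cannot, whenever the objective is a sum of known per-bidder payoffs, the offline value of a bundle does not depend on its order, and the number of bidders and the arrivals are unrestricted. For every monotone valuation, the optimal deterministic competitive ratio is the value of a one-bidder LP. This ratio is a constant exactly when the valuation is within a constant factor of a function with diminishing returns in the order of arrival. We also bound the gain from randomization in two settings.*

## 1 Introduction

Mehta, Saberi, Vazirani and Vazirani [18] solved the Adwords problem with small bids by a rule of a very special form. Each advertiser receives a score that depends only on his own bid and his own past winnings, and the highest score wins. They derived the scores from the dual of an LP describing the case of equal bids. Arbitrary bids turned out to be no harder than equal bids, and the rule turned out to be optimal. They closed by asking how far this method of tradeoff-revealing LPs extends.

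Rules of the same form have since been found for many richer problems. Each time, optimality has been established separately, by constructing a hard instance to match the analysis. Yet an online algorithm has far more freedom than these rules use. It can remember who competed with whom, which queries a bidder lost, and what the offline optimum currently looks like. One might expect this freedom to matter when bids are large, valuations are not concave, or items complement each other.

In this paper we show that for deterministic algorithms it does not. In the model of Section 2, whatever a deterministic algorithm can guarantee is also guaranteed by a tradeoff function. The model includes the following situations:

- Bidders have arbitrary valuations over indivisible items, with no assumption of small bids or submodularity.
- Bidders have hard budgets or production costs, or may cancel earlier commitments for a penalty.
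- A query offers a choice among whole pages of ads.
- The goal is to minimize a sum of costs, as in load balancing.

### 1.1 Previous work

Karp, Vazirani and Vazirani [15] obtained the optimal randomized ratio $1-1/e$ for online matching. Kalyanasundaram and Pruhs [14] obtained the optimal deterministic ratio for $b$-matching. Buchbinder, Jain and Naor [4] recast the result of [18] as a primal-dual argument. That argument has been extended to free disposal [11], whole pages [7], production costs [13] and cancellations [10].

The closest results to ours prove optimality throughout a family of objectives. Devanur and Jain [8] consider divisible items and any concave function of the total bid, and characterize the optimal ratio by a differential equation. Tan et al. [23] show that a suitable pricing function is necessary as well as sufficient for allocating a resource with a convex supply cost. Both arguments rely on convexity and on a one-dimensional state. For indivisible jobs, Caragiannis [5] determined the optimal deterministic ratio for $\ell_p$ load balancing.

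More general frameworks give sufficient conditions. Eghbali and Fazel [9] design potential functions by convex programming. Patton [19] obtains $1-1/e$ for all concave objectives with diminishing returns and divisible items. Kesselheim, Molinaro, Patton and Singla [16] derive competitive algorithms from martingale inequalities. For indivisible items, the greedy algorithm is $1/2$-competitive for submodular valuations [12, 17]. We know of no converse to this last result. The ordered form of submodularity that appears in our converse is the string submodularity of Zhang et al. [25]; see also [1, 22].

### 1.2 Our results

Let $v$ be a monotone valuation. We look for numbers $\psi(a\mid\sigma)$, the score of item $a$ for a bidder who has so far won the sequence $\sigma$. Let $U(\sigma)$ be the sum of the scores at which he won these items. Consider the following LP, in general infinite.

$$\begin{aligned}\text{maximize}\quad&\gamma\\ \text{subject to}\quad&\psi(a\mid\sigma b)\le\psi(a\mid\sigma)&&\forall\,\sigma,a,b\\ &v(\sigma)-U(\sigma)+\sum_{a\in O}\psi(a\mid\sigma)\ge\gamma\,v(O)&&\forall\,\sigma,\ \forall\text{ bundles }O.\end{aligned}$$

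**Algorithm 1:** Give each query to the bidder, or the page of bidders, with the highest total score.

Our main result is that the value of this LP is exactly the best competitive ratio $\Gamma(v)$ of any deterministic algorithm, and that Algorithm 1 attains it (Theorem 4 and Corollary 5). The worst case already occurs with identical bidders and single-winner queries on which all eligible bidders bid alike. Theorem 4 also covers the other situations listed above.

We draw three consequences.

*Diminishing returns are necessary.* Let $D(v)$ be the supremum of the $c$ for which some string submodular function lies between $cv$ and $v$. Then $D(v)/2\le\Gamma(v)\le6D(v)$ (Theorem 7). With ordinary submodularity in its place, the statement fails by a polynomial factor (Proposition 8).

*A budget has an exact price.* Suppose a valuation admits a deterministic ratio $\gamma$, and we cap it by a budget that is large compared to the value of any one item. The capped valuation admits a ratio approaching $\gamma(1-e^{-1/\gamma})$, and this is tight for every $\gamma\in(0,1]$ (Theorem 9). The ratio $1-1/e$ of [18] is the case $\gamma=1$.

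*Randomization has limited power in two settings.* For concave valuations of bounded slope with small bids, tradeoff functions match randomized algorithms up to errors that vanish with the bid size (Theorem 10). Next, let queries offer arbitrary pages, and let $v$ be a monotone set function on $m$ items whose nonempty sets have values in $[1,\Lambda]$. Then a constant randomized ratio implies a deterministic ratio $1/\mathrm{polylog}(m\Lambda)$ (Theorem 13).

These results concern competitive ratios only. We do not claim that the LP can be solved efficiently.

### 1.3 A New Technique

That a feasible $\psi$ gives a competitive algorithm is the usual primal-dual argument. The difficulty is the converse, since an arbitrary algorithm announces no scores and need not treat bidders separately.

We introduce a game in which a single bidder must announce prices. If no tradeoff function exists, he loses this game. We then play the winning strategy of his opponent against a large crowd of bidders served by the arbitrary algorithm. The algorithm decides which bidders receive an item, but the adversary decides how many do.

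The adversary supplies the missing prices himself. He raises the price of an item when the offline solution he is assembling asks for more copies than he has issued, and lowers it in the opposite case. Supply and demand then nearly balance, and the fictitious payments drop out of the total. What remains is a real gap between the algorithm and an offline solution. The construction is recursive, with a separate market after each item won.

The price update is the one used in Blackwell's approachability theorem [3] and in online gradient descent [26]. Decomposing a large system by prices is familiar from Whittle [24]. Turning the failure of a certificate into a tight instance is familiar from the price of anarchy [2, 21].

## 2 Problem Definition

Each bidder has a *profile*, known to the algorithm, consisting of the following.

- A set $A$ of *items*. An item describes what the bidder gets from a query, and may be received many times. In Adwords it is simply the bid.
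- For each history $h$ and item $a$, a finite nonempty set of *responses*. A *history* is the sequence of pairs (item, response) so far.
- A real *payoff* $f(h)$ for each history.
- A real *target* $g(O)$ for each *bundle* $O$, that is, each finite multiset of items.

An instance has finitely many bidders and a finite sequence of queries. A *query* is a finite nonempty list of *pages*. A page names a possibly empty set of bidders and one item for each of them. When a query arrives, the algorithm irrevocably chooses a page and a response for each bidder on it. Any query may arrive at any time.

An offline solution also chooses one page from each query, and so gives each bidder $i$ a bundle $O_i$. An algorithm *meets the targets* if its final histories $h_i$ satisfy

$$\sum_i f_i(h_i)\ \ge\ \sum_i g_i(O_i)$$

for every instance and every offline solution.

When $g$ is $\gamma$ times the offline value of a bundle, this says that the algorithm is $\gamma$-competitive. Hard budgets and production costs use the responses "accept" and "decline". With cancellations, a response names the earlier items to be cancelled. For minimization, $f$ is minus the cost and $g$ is $-\gamma$ times the cost.

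**Definition:** An *equal-bids query* $(a,B)$ offers the item $a$ to exactly one member of a nonempty set $B$ of bidders. An *equal-bids instance* has only such queries, and all its bidders have the same profile. Different queries may offer different items.

**Definition:** A *valuation* is a monotone function $v$ on bundles, not identically zero, with $v(\emptyset)=0$. Its profile at ratio $\gamma\ge0$ has a single response, $f=v$ and $g=\gamma v$. We write $\Gamma(v)$ for the supremum of the competitive ratios of deterministic algorithms when all bidders have valuation $v$.

If bidders have valuations, or may decline items, permission to discard an equal-bids query would not help. The algorithm can instead give the item to any member of $B$ and have it ignored or declined.

We write $\sigma_j$ for the first $j$ entries of a sequence $\sigma$, and treat a sequence as a bundle where its order is irrelevant.

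## 3 A Tradeoff-Revealing LP for Arbitrary Bidders

A *policy* chooses a bidder's responses using only the sequence of items he has received. Once a policy is fixed, the payoff is a function $f(\sigma)$ of that sequence. Given real numbers $\psi(a\mid\sigma)$ and a sequence $\sigma=a_1\dots a_k$, put

$$U(\sigma)=\sum_{j=1}^k\psi(a_j\mid\sigma_{j-1}),\qquad \psi(O\mid\sigma)=\sum_{a\in O}\psi(a\mid\sigma),$$

where the second sum counts multiplicities.

**Definition:** A *tradeoff function* for a profile is a policy together with numbers $\psi(a\mid\sigma)$ such that, for all $\sigma,a,b$ and $O$,

$$\psi(a\mid\sigma b)\le\psi(a\mid\sigma),\tag{1}$$

$$f(\sigma)-U(\sigma)+\psi(O\mid\sigma)\ge g(O).\tag{2}$$

**Algorithm 1**

Let $\sigma^i$ be the sequence won so far by bidder $i$. When a query arrives, choose a page maximizing $\sum_i\psi_i(a_i\mid\sigma^i)$, where $i$ ranges over the bidders on the page and $a_i$ is his item. Each of these bidders responds according to his policy.

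**Lemma 1** *If every bidder has a tradeoff function, then Algorithm 1 meets the targets. The bidders may have different profiles.*

**Proof:** When a query arrives, the chosen page scores at least as much as the offline page. By (1), the score of the offline page can only fall if we recompute it using the final sequences. Summing over queries gives $\sum_iU_i(\sigma^i)\ge\sum_i\psi_i(O_i\mid\sigma^i)$. Now sum (2) over the bidders. □

## 4 Analyzing Equal Bids using a Pricing Game

Fix a profile, a finite set $F\subseteq A$ and an integer $L\ge1$. In the *pricing game*, a bidder with a history of length $k$ posts a price vector $p_k\in\mathbf R^F$. The adversary then makes one of two moves.

- If $k<L$, he may *sell* an item $a\in F$. The bidder pays $p_k(a)$ and chooses a response, and the game continues.
- He may *stop* and name a *claim* $c$. This is a multiset of at most $L$ pairs $(j,a)$ with $0\le j\le k$ and $a\in F$. We call $j$ the *level* of the pair.

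Write $g(c)$ for the target of the bundle of items in $c$. For a list $P=(p_0,\dots,p_{l-1})$, let $P(c)$ be the sum of $p_j(a)$ over the pairs $(j,a)$ of $c$ with $j<l$. The bidder's result is $f(h)-g(c)+(p_0,\dots,p_k)(c)$, less his payments.

Suppose $h$ and $P$ both have length $k$. Leaving out past payments, the value of the rest of the game is

$$W(h,P)=\sup_{p}\ \min\Big\{\min_c\big[f(h)-g(c)+(P,p)(c)\big],\ \ \min_{a\in F}\big[\max_r W\big(h(a,r),(P,p)\big)-p(a)\big]\Big\},\tag{3}$$

where the second term is absent if $k=L$. The *value of the game* is $W(\emptyset,\emptyset)$.

Let $M=\max|f|+\max|g|$, taken over histories of length at most $L$ and bundles of size at most $2L$ with items in $F$. If the entries of $P$ are at most $\Pi$ in absolute value, then

$$|W(h,P)|\le M+L\Pi.\tag{4}$$

Indeed, the adversary can stop with the empty claim, and the bidder can post zeros from now on.

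**Lemma 2** *If the pricing game has nonnegative value for every $F$ and $L$, then the profile has a tradeoff function.*

**Proof:** For each $(F,L)$ take a strategy for the bidder that guarantees a result of at least $-1/L$. It specifies a policy and prices $p(a\mid\sigma)$ for the sequences $\sigma a$ over $F$ of length at most $L$. Extend the policy arbitrarily and set all other prices to $0$. Let $\mathrm{pay}(\sigma)=\sum_jp(a_j\mid\sigma_{j-1})$.

We first bound each price independently of $(F,L)$. The adversary may stop at $\sigma$ and claim one copy of $a$ at the last level, or stop at $\sigma a$ with the empty claim. Hence every specified price satisfies

$$\mathrm{pay}(\sigma)-f(\sigma)+g(\{a\})-1\ \le\ p(a\mid\sigma)\ \le\ f(\sigma a)-g(\emptyset)-\mathrm{pay}(\sigma)+1.$$

Only finitely many histories have a given sequence of items. So, by induction on the length of $\sigma$, the price $p(a\mid\sigma)$ lies in a bounded interval that depends only on $\sigma$ and $a$.

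Thus the strategies lie in a product of finite sets and compact intervals. Order the pairs $(F,L)$ by inclusion of $F$ and size of $L$. By Tychonoff's theorem the strategies have a cluster point, which again consists of a policy and prices. For a fixed $\sigma$ and claim $c$, the inequality

$$f(\sigma)-\mathrm{pay}(\sigma)+\sum_{(j,a)\in c}p(a\mid\sigma_j)\ \ge\ g(c)$$

involves finitely many coordinates and holds up to $1/L$ for all large $(F,L)$. It therefore holds at the cluster point.

Put $\psi(a\mid\sigma)=\min_jp(a\mid\sigma_j)$. Then (1) holds and $U(\sigma)\le\mathrm{pay}(\sigma)$. Claiming each item of $O$ at its cheapest level gives (2). □

We now transfer the game to a market. Fix $F$, $L$ and a deterministic algorithm. A pair $(j,a)$ in the claim of bidder $i$ *fits* a query $(a,B)$ if $i\in B$.

**Lemma 3** *For every $0\le k\le L$, $0<\epsilon\le1$ and $\Pi\ge0$ there is a constant $C$, independent of the algorithm and of the number of bidders, with the following property. Suppose that at some moment a set $G$ of $n$ bidders share a history $h$ of length $k$ over $F$. Let $P$ be a list of $k$ price vectors with entries at most $\Pi$ in absolute value. Then the adversary can issue equal-bids queries within $G$, with items from $F$, and assign a claim $c_i$ to each $i\in G$, so that the resulting histories $h_i$ have length at most $L$ and:*

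*(i) $\displaystyle\sum_{i\in G}\big(f(h_i)-g(c_i)+P(c_i)\big)\le nW(h,P)+\epsilon n+C$.*

*(ii) There is a matching between the claimed pairs of level at least $k$ and new queries that they fit, which leaves at most $\epsilon n+C$ of these pairs and queries unmatched.*

**Proof:** We use downward induction on $k$. The case $k=L$ is included in the argument below, where it makes no use of the induction hypothesis.

Write $W=W(h,P)$, $K=M+L\Pi$ and $\delta=\epsilon/4$. Let $s_i$ be the summand in (i). Then $|s_i|\le K$, and $|W|\le K$ by (4). Choose an integer $T$ so large that, with $\eta=T^{-1/2}$ and $E=\lceil\sqrt{4K+2}\,T^{3/4}\rceil$,

$$\eta(L+1)^2/2\le\delta\qquad\text{and}\qquad3|F|(E+1)\le\delta T.$$

Let $C'$ be the constant for the parameters $k+1$, $\delta$ and $\max\{\Pi,(L+1)\sqrt T\}$, with $C'=0$ if $k=L$. Let $R$ bound the number of responses available anywhere in the game.

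Put $m=\lfloor n/T\rfloor$. We may assume $m\ge\max\{1,RC'/\delta\}$. Otherwise $n$ is bounded, and we issue no queries, assign empty claims and enlarge $C$.

*The construction.* All bidders of $G$ start out *waiting*. In round $t=1,\dots,T$ the adversary removes a batch $G_t$ of $m$ waiting bidders. The round will define a vector $d^t\in\mathbf R^F$. With $D^t=d^1+\dots+d^t$ and $D^0=0$, the price vector of round $t$ is $p^t=\eta D^{t-1}$. By (3), the adversary has a move against $p^t$ whose value is at most $W$.

- If the move is to stop with claim $c$, he removes any $m$ waiting bidders and assigns $c$ to each.
- If the move is to sell $a$, he issues $m$ *direct* queries, each offering $a$ to all bidders who are waiting at that moment. Each winner stops waiting. He then divides the $m$ winners into classes by their responses, and applies the induction hypothesis to one class after another, with the list $(P,p^t)$.

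Let $m\,d^t(a)$ be the number of pairs $(k,a)$ claimed by $G_t$, minus the number of direct queries for $a$ in round $t$. Then $\|d^t\|_1\le L+1$. So the prices are bounded by $(L+1)\sqrt T$, as the induction requires. Fewer than $T$ bidders are waiting at the end, and they get empty claims.

*Proof of (i).* In every round,

$$\sum_{i\in G_t}s_i+m\langle p^t,d^t\rangle\le m(W+2\delta).\tag{5}$$

For a stop, the left side is $m$ times the value of the move. For a sale, add up (i) over the classes and subtract $mp^t(a)$. This bounds the left side by $m$ times the value of the move, plus $\delta m+RC'\le2\delta m$.

Expanding $\|D^t\|_2^2$ gives

$$\sum_{u\le t}\langle p^u,d^u\rangle=\frac\eta2\Big(\|D^t\|_2^2-\sum_{u\le t}\|d^u\|_2^2\Big)\ge\frac\eta2\|D^t\|_2^2-t\delta.$$

Summing (5), we obtain for every $t\le T$

$$\frac1m\sum_{i\in G_1\cup\dots\cup G_t}s_i+\frac\eta2\|D^t\|_2^2\le t(W+3\delta).\tag{6}$$

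Taking $t=T$ and adding the bidders who are still waiting gives $\sum_{i\in G}s_i\le nW+3\delta n+2KT$. This proves (i).

*Proof of (ii).* Since $s_i\ge-K$ and $W\le K$, inequality (6) also gives $\|D^t\|_2^2\le(2T/\eta)(2K+1)\le E^2$.

Fix an item $a$. Let $X_t$ count the pairs $(k,a)$ claimed in rounds $1,\dots,t$, and let $Y_t$ count the direct queries for $a$ in these rounds. Then $|X_t-Y_t|\le mE$. With $\Delta=m(E+1)$, it follows that $X_t\le Y_{t-1}+\Delta$.

List these pairs and queries in order of rounds, and match pair number $\Delta+j$ to query number $j$. That query comes from an earlier round than the pair. The claimant was waiting at that time, so the pair fits. At most $\Delta$ pairs and $2\Delta$ queries stay unmatched. Over all items this is at most $3|F|\Delta\le\delta n$.

The recursive calls match the pairs of higher levels to the other queries, and leave at most $\delta m+RC'\le2\delta m$ unmatched per round. The total is at most $3\delta n$. □

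**Theorem 4** *For every profile the following are equivalent.*

*(a) The profile has a tradeoff function.*

*(b) Some deterministic algorithm meets the targets on all instances whose bidders have this profile.*

*(c) Some deterministic algorithm meets the targets up to an additive $o(N)$ on equal-bids instances with $N$ bidders of this profile.*

*(d) The pricing game has nonnegative value for every $F$ and $L$.*

*Consequently, if a deterministic algorithm meets the targets on all instances with profiles from a given class, then so does Algorithm 1, with one tradeoff function for each profile.*

**Proof:** Lemma 1 shows that (a) implies (b), and (b) clearly implies (c). Lemma 2 shows that (d) implies (a).

Suppose some pricing game has value $-w<0$. Apply Lemma 3 with $k=0$ to all $N$ bidders. Define an offline solution by giving each matched query to its claimant, and each unmatched query to the bidder chosen by the algorithm. Every bundle $O_i$ has at most $2L$ items. It differs from the claimed bundle for at most $\epsilon N+C$ bidders, and for each of these the target changes by at most $2M$. Therefore

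$$\sum_if(h_i)-\sum_ig(O_i)\le-wN+(1+2M)(\epsilon N+C).$$

For small $\epsilon$ and all large $N$ this is below $-wN/2$. Since the algorithm is deterministic, the queries issued form a fixed instance on which it has this deficit. So (c) implies (d). The last statement follows from Lemma 1. □

**Corollary 5** *For every valuation $v$, the LP of Section 1.2 attains its optimum, which equals $\Gamma(v)$. This is also the optimal deterministic ratio on equal-bids instances. With optimal solutions as scores, Algorithm 1 earns at least $\sum_i\Gamma(v_i)v_i(O_i)$ for every offline solution.*

**Proof:** The value of each pricing game is continuous in $\gamma$. Hence the set of ratios satisfying (d) is closed. Apply Theorem 4 and Lemma 1. □

## 5 A Characterization by Diminishing Returns

From now on bidders have valuations. Every tradeoff function for a valuation satisfies

$$U(\sigma)\le v(\sigma),\qquad0\le\psi(a\mid\sigma)\le v(a).\tag{7}$$

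The first bound is (2) with $O=\emptyset$. It gives $\psi(a\mid\sigma)\le\psi(a\mid\emptyset)=U(a)\le v(a)$. Nonnegativity follows by letting $O$ consist of many copies of $a$.

Call $v$ a *set function* if $A$ is finite and repeated copies of an item add no value. For set functions the LP can be made finite. So their optimal ratio is computable and rational whenever their values are rational.

**Lemma 6** *For a set function, the value of the LP is unchanged if we keep only sequences and bundles without repetitions and require $\psi(a\mid\sigma)=0$ for $a\in\sigma$.*

**Proof:** A solution of the restricted LP is nonnegative, since $\psi(a\mid\sigma)\ge\psi(a\mid\sigma a)=0$. It extends to the full LP by ignoring repeated entries of $\sigma$.

Conversely, let $\psi$ solve the full LP. Let $\sigma^{(n)}$ repeat each entry of $\sigma$ consecutively $n$ times, and put $\psi_n(a\mid\sigma)=\psi(a\mid\sigma^{(n)})$. This satisfies (1). The scores it accumulates along $\sigma$ total at most $U(\sigma^{(n)})$, so it satisfies (2). For $a\in\sigma$ we have $n\psi_n(a\mid\sigma)\le U(\sigma^{(n)})\le v(A)$. By (7) the $\psi_n$ have a limit point, and it solves the restricted LP. □

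**Definition:** A function $Z$ on sequences, with $Z(\emptyset)=0$, is *string submodular* if for all $\sigma,a,b$,

$$0\le Z(\sigma ba)-Z(\sigma b)\le Z(\sigma a)-Z(\sigma).$$

Let $D(v)$ be the supremum of the $c$ for which some such $Z$ satisfies $c\,v(\sigma)\le Z(\sigma)\le v(\sigma)$ for all $\sigma$.

The function $U$ of a tradeoff function is string submodular, but it may be much smaller than $v$. We repair this by delaying the fall of the scores until enough has been accumulated.

**Theorem 7** *For every valuation, $D(v)/2\le\Gamma(v)\le6D(v)$.*

**Proof:** The first inequality is the greedy argument of [12, 17]. Given $Z$ and $c$, put $\psi(a\mid\sigma)=(Z(\sigma a)-Z(\sigma))/2$, so that (1) holds and $U=Z/2$. If $\tau$ lists the bundle $O$, then

$$c\,v(O)\le Z(\sigma\tau)\le Z(\sigma)+2\psi(O\mid\sigma).$$

Since $v(\sigma)-U(\sigma)\ge Z(\sigma)/2$, this gives (2) with ratio $c/2$.

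For the second inequality, take a tradeoff function $\psi$ with ratio $\Gamma=\Gamma(v)$. Define $Z$ recursively. Let $Z(\emptyset)=0$, let $\rho(\sigma)$ be the longest prefix $\rho$ of $\sigma$ with $v(\rho)\le Z(\sigma)$, and put

$$Z(\sigma a)=Z(\sigma)+\psi(a\mid\rho(\sigma)).$$

Since $Z$ never decreases, $\rho(\sigma)$ is a prefix of $\rho(\sigma b)$. By (1), $Z$ is string submodular.

Fix $\sigma=a_1\dots a_k$ and let $\rho=\rho(\sigma)$. Every item of $\sigma$ was scored at a prefix of $\rho$. Applying (2) at $\rho$ to the bundle $\sigma$ gives

$$Z(\sigma)\ge\psi(\sigma\mid\rho)\ge\Gamma v(\sigma)-v(\rho)\ge\Gamma v(\sigma)-Z(\sigma).$$

So $Z(\sigma)\ge\Gamma v(\sigma)/2$.

If $\rho(\sigma_j)=\sigma_j$ for all $j<k$, then $Z(\sigma)=U(\sigma)\le v(\sigma)$. Otherwise let $j<k$ be the last index with $\rho(\sigma_j)\ne\sigma_j$. Then $Z(\sigma_j)<v(\sigma_j)$. The next item adds at most $v(a_{j+1})$, and each later item adds to $Z$ what it adds to $U$. By (7),

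$$Z(\sigma)\le v(\sigma_j)+v(a_{j+1})+U(\sigma)\le3v(\sigma).$$

Thus $Z/3$ shows that $D(v)\ge\Gamma/6$. □

In [18] the score depends on what a bidder has won, but not on the order in which he won it. The next example shows that the order is needed, both in Theorem 4 and in Theorem 7.

**Proposition 8** *Let the items be the edges of $K_{n,n}$, $n\ge4$, and let $v(S)$ be the size of a maximum matching in $S$. Then $\Gamma(v)\ge1/3$. A tradeoff function that ignores the order of $\sigma$ has $\gamma\le3/\sqrt n$. A monotone submodular set function lying between $cv$ and $v$ has $c\le6/\sqrt n$.*

**Proof:** Build a maximal matching greedily along $\sigma$, and let $s$ be its size. Give score $1/3$ to the edges disjoint from it and $0$ to the others. Then (1) holds, $v(\sigma)-U(\sigma)\ge2s/3$, and $\psi(O\mid\sigma)\ge(v(O)-2s)/3$. So $\Gamma(v)\ge1/3$.

If $\psi$ ignores order, then (1) makes $\psi(a\mid S)$ nonincreasing in $S$ under inclusion. View edges as cells of a matrix, and order the columns at random as $j_1,\dots,j_n$. Let $S$ consist of all edges in the first $k=\lfloor\sqrt n\rfloor$ of these columns.

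Fix a row $i$ and an index $l>k$. For each $t\le k+1$, monotonicity and symmetry give

$$\mathbf E\,\psi\big((i,j_l)\mid S\big)\le\mathbf E\,\psi\big((i,j_t)\mid(i,j_1)\dots(i,j_{t-1})\big).$$

The right sides sum to at most $1$ by (7), since a row has value $1$. So the left side is at most $1/(k+1)$. Apply (2) to $S$ and $O=\{(l,j_l):l>k\}$ and take expectations. We get $\gamma(n-k)\le k+(n-k)/(k+1)$, whence $\gamma\le3/\sqrt n$.

Finally, the first part of the proof of Theorem 7 turns a submodular function between $cv$ and $v$ into a tradeoff function that ignores order and has $\gamma=c/2$. □

## 6 Adding a Budget to an Arbitrary Valuation

Theorem 4 lets us replace an unknown algorithm by scores, which we can then modify. We use this to extend the deterministic result of [18] from additive valuations to all valuations. The budget is scaled to $1$.

**Theorem 9** *Let $0<\gamma\le1$. Let $v$ be a valuation with $\Gamma(v)\ge\gamma$ and $v(a)\le\epsilon$ for every single item $a$. Then*

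$$\Gamma(\min\{v,1\})\ge\gamma\,(1-e^{-1/\gamma})-\epsilon.$$

*For every $\gamma$, the constant $\gamma(1-e^{-1/\gamma})$ is best possible as $\epsilon\to0$.*

**Proof:** Let $\beta=\gamma(1-e^{-1/\gamma})$ and $\phi(y)=\max\{0,1-e^{(y-1)/\gamma}\}$. The function $\phi$ is nonincreasing and $(1/\gamma)$-Lipschitz. The quantity $I(y)=\min\{y,1\}-\int_0^y\phi$ is nonnegative, and direct integration gives

$$I(y)+\gamma\phi(y)=\beta\qquad\text{for all }y\ge0.$$

Take a tradeoff function $\psi$ for $v$ with ratio $\gamma$, and put

$$\psi'(a\mid\sigma)=\phi(v(\sigma)+\epsilon)\,\psi(a\mid\sigma).$$

This satisfies (1). Let $U'$ be its accumulated score. Fix $\sigma$, and write $y=v(\sigma)$ and $\phi_*=\phi(y+\epsilon)$. By (7), $U(\sigma_j)\le v(\sigma_{j-1})+\epsilon$ for each $j$. Therefore

$$U'(\sigma)\le\int_0^{U(\sigma)}\phi\ \le\ \int_0^y\phi-\phi_*\cdot(y-U(\sigma)).$$

Using (2) for $\psi$,

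$$\begin{aligned}\min\{y,1\}-U'(\sigma)+\psi'(O\mid\sigma)&\ge I(y)+\phi_*\cdot\big(y-U(\sigma)+\psi(O\mid\sigma)\big)\\&\ge I(y)+\gamma\phi_*v(O)\\&\ge(\beta-\epsilon)\min\{v(O),1\}.\end{aligned}$$

This is (2) for the capped valuation.

For tightness, let the items be infinitely many colors, let $b$ be a positive integer, and put

$$v(S)=\tfrac1b\max\{\gamma|S|,\ \text{the largest multiplicity of a color in }S\}.$$

Single items have value $1/b$, and the constant score $\gamma/b$ shows that $\Gamma(v)\ge\gamma$.

Let $\psi$ now be a tradeoff function for $\min\{v,1\}$ with the optimal ratio $\beta'$. Among $n+1$ colors, build $\sigma=a_1\dots a_n$ by always taking an unused color of highest score. Let $O$ be $b$ copies of the color left over. Write $U_j=U(\sigma_j)$ and $y_j=\min\{1,(\gamma j+1)/b\}$. Constraint (2) at $\sigma_j$ gives

$$\beta'\le y_j-U_j+b\,(U_{j+1}-U_j)\qquad(0\le j<n).$$

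Multiply by $q^j$, where $q=b/(b+1)$, and add. The terms in $U$ telescope to $(b+1)q^nU_n\le(b+1)q^n$. Letting $n\to\infty$ gives $\beta'\le(1-q)\sum_{j\ge0}q^jy_j$. As $b\to\infty$, this tends to $\int_0^\infty e^{-t}\min\{1,\gamma t\}\,dt=\beta$. □

## 7 Randomized Algorithms

Theorem 4 cannot hold verbatim for randomized algorithms, since for matching they achieve $1-1/e$ rather than $1/2$. In this section we bound their advantage in two settings. The adversary is oblivious.

### 7.1 Concave Valuations with Small Bids

**Theorem 10** *Let $u:\mathbf R_+^d\to\mathbf R$ be concave and nondecreasing, with $u(0)=0$ and slope at most $1$ in each coordinate. Let $A\subseteq[0,\epsilon]^d$ and $v(S)=u(\sum_{a\in S}a)$. Suppose a randomized algorithm is $\gamma$-competitive on equal-bids instances. Then for every $0<\delta<1$ there are scores with which Algorithm 1 earns at least*

$$(1-\delta)\gamma\,\mathrm{OPT}-Nd\epsilon/\delta$$

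*on every instance with $N$ bidders of valuation $v$.*

**Proof:** By Theorem 4, applied to the target $g=(1-\delta)\gamma v-d\epsilon/\delta$, it suffices to give any deterministic algorithm with this guarantee on equal-bids instances. We use a pessimistic estimator [20].

Let $a_t$ be the item of query $t$, and let $x_{it}$ be the probability that the randomized algorithm gives it to bidder $i$. This probability depends only on the first $t$ queries. Put $z_i=\sum_tx_{it}a_t$. By concavity, $\sum_iu(z_i)\ge\gamma\,\mathrm{OPT}$.

Let $s_i$ be the sum of the items that our algorithm gives to $i$. With $\lambda=\delta/\epsilon$, consider

$$\Phi=\sum_{i}\sum_{j=1}^d\exp\big(\lambda((1-\delta)z_{ij}-s_{ij})\big).$$

Suppose the winner of query $t$ were drawn with the probabilities $x_{it}$. Write $x=x_{it}$ and $w=\lambda a_{tj}\le\delta$. The term $(i,j)$ would be multiplied in expectation by

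$$e^{(1-\delta)xw}\big(1-x(1-e^{-w})\big)\le1,$$

because $1-e^{-w}\ge(1-\delta)w$. So some choice of winner does not increase $\Phi$, and we make that choice.

At the end $\Phi\le Nd$. Since $\max\{r,0\}\le e^{\lambda r}/\lambda$ for all real $r$, we get

$$\sum_iu(s_i)\ge\sum_iu((1-\delta)z_i)-\Phi/\lambda\ge(1-\delta)\gamma\,\mathrm{OPT}-Nd\epsilon/\delta.\qquad\square$$

### 7.2 A Lower Bound for Randomized Algorithms with Pages

In this subsection $v$ is a monotone set function on $m\ge2$ items, with $1\le v(S)\le\Lambda$ for nonempty $S$. We suppose that a randomized algorithm is $\gamma$-competitive on all instances with this valuation, including those with arbitrary pages.

**Definition:** An *offer process* is a finitely supported random sequence of signals $\omega_1,\dots,\omega_{T+1}$, with items $a_1,\dots,a_T$ and bits $X_1,\dots,X_T$. The item $a_t$ is determined by $\omega_1,\dots,\omega_t$, and the bits by the whole sequence. Its *selected set* is $S=\{a_t:X_t=1\}$. Its *resampled set* $S'$ takes each $a_t$ with probability $\Pr[X_t=1\mid\omega_1,\dots,\omega_t]$, using fresh independent coins.

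Resampling is a form of decoupling; see [6].

**Lemma 11** *Every offer process satisfies $\mathbf E\,v(S')\ge\gamma\,\mathbf E\,v(S)$.*

**Proof:** Take a complete $B$-ary tree of depth $T+1$. Label each node at depth $t\ge1$ with a fresh sample of $\omega_t$, conditioned on the labels of its ancestors. Do this independently for each of $N$ bidders.

Each leaf $\ell$ defines an instance. Its query $t$ has one page for each leaf $\ell'$ below the depth-$t$ ancestor of $\ell$. This page gives a bidder his item $a_t$ exactly when his bit $X_t$ at $\ell'$ is $1$.

Always choosing the page $\ell$ gives each bidder a set distributed as $S$. Call choices $\ell_1,\dots,\ell_T$ *astray* if each $\ell_t$ leaves the path to $\ell$ immediately after depth $t$. Fixed astray choices lie in disjoint subtrees off that path, and these subtrees are independent given the labels on the path. So they give each bidder a set distributed as $S'$.

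The number of tuples $(\ell,\ell_1,\dots,\ell_T)$ does not depend on $N$. By the law of large numbers, for any $\epsilon>0$ and large $N$ we can fix labels such that every leaf has $\mathrm{OPT}\ge N(\mathbf E\,v(S)-\epsilon)$, while all astray choices earn at most $N(\mathbf E\,v(S')+\epsilon)$.

Now pick $\ell$ uniformly. The first $t$ queries depend only on its ancestor at depth $t$. Hence the algorithm's choices are astray with probability at least $1-T/B$, and

$$\gamma(\mathbf E\,v(S)-\epsilon)\le\mathbf E\,v(S')+\epsilon+\Lambda T/B.$$

Let $\epsilon\to0$ and $B\to\infty$. □

**Lemma 12** *Let $\gamma_0>\Gamma(v)$. There are a random sequence $\sigma$ without repetitions, a random set $O$, and for each $a\in O\setminus\sigma$ a prefix of $\sigma$ at which $a$ is said to be claimed, such that $\mathbf E\,v(\sigma)<\gamma_0\,\mathbf E\,v(O)$ and, for all $\rho$ and $a\notin\rho$,*

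$$\Pr[\sigma\text{ begins with }\rho\text{ and }a\text{ is claimed at }\rho]\le\Pr[\sigma\text{ begins with }\rho a].$$

**Proof:** Take nonnegative variables $p(a\mid\rho)$ for $a\notin\rho$. For every $\sigma$, every $O$ and every choice of prefixes $\rho_a$ of $\sigma$, impose

$$v(\sigma)-\sum_jp(a_j\mid\sigma_{j-1})+\sum_{a\in O\setminus\sigma}p(a\mid\rho_a)\ge\gamma_0v(O).$$

Taking minima over prefixes, as in Lemma 2, would turn a solution into a solution of the LP of Lemma 6 with value $\gamma_0$. So this finite system is infeasible. The multipliers given by Farkas' lemma, normalized to sum to $1$, are the required distribution. □

An oblivious adversary cannot make $\sigma$ follow the algorithm's choices. Instead, he samples $\sigma$ himself and hides the valuable offers among the items of $\sigma$. This squares the rate at which the algorithm finds them.

**Theorem 13** *Let $v$ be a monotone set function on $m\ge2$ items with $1\le v(S)\le\Lambda$ for nonempty $S$. If a randomized algorithm is $\gamma$-competitive for queries with arbitrary pages, then*

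$$\Gamma(v)\ge\tfrac16\,\gamma^{\,2+\lceil\log_2\log_2(m\Lambda)\rceil}.$$

**Proof:** Take any $\gamma_0>\Gamma(v)$ and the distribution of Lemma 12. Let $\theta_\rho$ be the conditional distribution of what follows the prefix $\rho$ in $\sigma$, which is an item or "end".

For $\mu>0$, enlarge $\sigma$ as follows. Independently for each prefix $\rho$, including $\emptyset$ and $\sigma$, make a geometric number of independent draws from $\theta_\rho$ and add the items drawn. The geometric number takes values $0,1,2,\dots$ and has mean $\mu$. Let $H(\mu)$ be the expected value of the enlarged set. We prove three inequalities.

*First, $H(1)\ge(\gamma/3)\,\mathbf E\,v(O)$.* Toss an independent coin with probability $1/3$ of heads. At each prefix $\rho$, offer every $a\notin\rho$, with bit $1$ exactly when the coin shows heads and $a$ is claimed at $\rho$. Then reveal the next item of $\sigma$, if any, and offer it with bit $1$. The coin and the claims are revealed only by the last signal. Pad to a fixed length with bits $0$.

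On heads, the selected set contains $O$. The resampled set contains $\sigma$, and takes each offer $a$ at $\rho$ independently with probability at most $\theta_\rho(a)/3$. A Poisson number of draws with mean $1/2$ contains the items independently, with the larger probabilities $1-e^{-\theta_\rho(a)/2}$. This number is at least $j$ with probability at most $2^{-j}$, so it is dominated by a geometric number of mean $1$. Lemma 11 and monotonicity give the inequality.

*Second, $H(\mu^2/(1+\mu))\ge\gamma H(\mu)$.* Let $\delta=\mu/(1+\mu)$. At the prefix $\rho$, draw $\xi$ from $\theta_\rho$, together with an independent bit that is $1$ with probability $\delta$. If $\xi$ is an item, offer it with this bit. Then reveal the bit. If the bit is $1$, repeat at $\rho$. If it is $0$ and $\xi$ is "end", finish. Otherwise offer $\xi$ again with bit $1$ and move to $\rho\xi$.

The path followed is distributed as $\sigma$. At each prefix the draws with bit $1$ are independent of the path, and their number is geometric with mean $\mu$. So the selected set has expected value $H(\mu)$. The resampled set consists of $\sigma$ and these same draws, each kept with probability $\delta$. Thinning a geometric number of mean $\mu$ in this way gives a geometric number of mean $\mu\delta$. So the resampled set has expected value $H(\mu\delta)$. The process is finite almost surely. Apply Lemma 11 to its first $T$ steps and let $T\to\infty$.

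*Third, $H(\mu)\le(1+\mu m\Lambda)\,\mathbf E\,v(\sigma)$.* The expected number of items drawn is $\mu\,\mathbf E|\sigma|$. Each adds at most $\Lambda$ to the value, and $|\sigma|\le m\,v(\sigma)$.

Now let $\mu_0=1$ and $\mu_{j+1}=\mu_j^2/(1+\mu_j)$, so that $\mu_j\le2^{-2^{j-1}}$ for $j\ge1$. For $j=1+\lceil\log_2\log_2(m\Lambda)\rceil$ we have $\mu_jm\Lambda\le1$. Hence

$$2\gamma_0\,\mathbf E\,v(O)>2\,\mathbf E\,v(\sigma)\ge H(\mu_j)\ge\gamma^jH(1)\ge\tfrac13\gamma^{j+1}\,\mathbf E\,v(O).$$

So $\gamma_0>\gamma^{j+1}/6$ for every $\gamma_0>\Gamma(v)$. □

By Theorem 7, a constant randomized ratio in this setting forces $v$ to be within a factor $\mathrm{polylog}(m\Lambda)$ of a string submodular function.

## 8 Discussion

Theorem 4 shows that two features of the Adwords problem are general. Equal bids are the worst case for deterministic algorithms, and an optimal algorithm can keep separate state for each bidder and change it only when he wins. One can therefore design and analyze such algorithms one bidder at a time, and prove lower bounds by adding up constraints, as in Theorem 9.

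Our proof uses an unbounded number of eligible bidders per query and lets any item arrive at any time. It does not cover bounded degrees, items with release dates, or valuations that are learned only through an oracle as items arrive. The LP can also be very large. For which succinctly described valuations can near-optimal scores be computed in polynomial time?

The main case left open is that of randomized algorithms with large bids and one winner per query. There an algorithm can correlate its choices over time, as RANKING [15] does, and Lemma 11 does not apply. We do not know whether any one-bidder program determines the optimal ratio in that case. We also do not know the best constant in place of $6$ in Theorem 7, or whether the exponent in Theorem 13 must grow.
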